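# Tight Bounds for Active Linear Regression and Row Sampling in Random-Order Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two selection problems on an arbitrary $n\times d$ matrix whose rows arrive in random order, where $n$ is known and each row must be taken or passed over on arrival. In active regression, taking a row reveals its label. We show that $\Theta(d/\varepsilon+d\log d)$ labels are necessary and sufficient for a $(1+\varepsilon)$-approximate least-squares solution with large constant probability. In row sampling, the rows taken must form a $(1\pm\varepsilon)$ spectral approximation with probability $1-\delta$. For $\varepsilon\ge d^{-1/2}$, we show that the optimal number of rows is $\Theta(d/\varepsilon^2+d\log(d/\delta)\log\log(1/\varepsilon))$. Previous online bounds multiply the offline optimum by the logarithm of the stream length or of a condition number. Our bounds depend on neither, and the price of deciding online is additive. The main tool is a forecast of the final Gram matrix that extrapolates from a prefix without being misled by its outliers.

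## 1 Introduction

In many applications of linear regression, covariates are cheap and responses are expensive. Active regression reduces the cost by choosing which responses to observe. When all $n$ covariate vectors in $\mathbb R^d$ are available in advance, $\Theta(d/\varepsilon)$ labels give a $(1+\varepsilon)$-approximation to the least-squares loss, with no assumption on the data (Chen and Price, 2019).

Often, however, a label can be obtained only while its example is present. A patient can be tested during a visit, and a specimen can be assayed before it is discarded. The learner must then decide on each example without seeing the later ones. The same constraint defines *online row sampling* (Cohen, Musco and Pachocki, 2016), where the goal is to keep a few reweighted rows that preserve the Gram matrix.

The known bounds for both problems exceed the offline optimum by a factor that grows with the length or the conditioning of the stream. Even for a random arrival order, the best bound for row sampling is $O(d\varepsilon^{-2}\log n)$ (Gohda and Kakimura, 2019). This leaves open how many selections are needed when the order is random and the answer is due at a known time. We determine this number for both problems, up to constant factors.

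**Main results.** For regression, the optimal number of labels is
$$\Theta\big(d/\varepsilon+d\log(d/\delta)\big),$$
where $\varepsilon$ bounds the expected relative excess loss outside a failure event of probability $\delta$. Thus a stream is as good as a pool exactly when $1/\varepsilon=\Omega(\log(d/\delta))$. For row sampling with $\varepsilon\ge d^{-1/2}$, the optimal number of rows is
$$\Theta\big(d/\varepsilon^2+d\log(d/\delta)\log\log(1/\varepsilon)\big).$$
The iterated logarithm is necessary even if the weights of the kept rows may be chosen after the stream ends. Theorems 4.1–4.3 give the precise statements.

The row sampler rests on a procedure, `Forecast`, that maintains an increasing matrix which stays below a constant multiple of the final Gram matrix. It inflates the rows seen so far, but only in directions that many rows support. A log-determinant potential bounds the number of rows that arrive before this support is in place.

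**Limitations.** We need a random order and a known stream length, and the guarantees apply at the end of the stream. Selections are counted in expectation, and arithmetic is exact. The basic regression algorithm uses $\mathrm{poly}(d)$ operations per row, but `Forecast` stores past rows and solves a convex program at each arrival. We also give a high-probability version of the regression bound, which we do not prove tight.

**Paper structure.** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the theorems and presents the algorithms. Section 5 analyzes the forecast, and Section 6 lists open questions. The appendices contain the remaining proofs.

## 2 Related Work

Table 1 compares the bounds. Chen, Li and Sun (2022) introduced online active regression for adversarial streams and $\ell_p$ losses. Sabato and Munos (2014) and Riquelme, Johari and Zhang (2017) studied active regression on i.i.d. examples, under distributional assumptions.

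Cohen, Musco and Pachocki (2016) gave an online version of the barrier method of Batson, Spielman and Srivastava (2012), and proved it optimal for adversarial orders. Knowing $n$ does not help there, since an adversary can pad the stream with zeros. Woodruff and Yasuda (2023) extended online sampling to $\ell_p$. For random orders, Gohda and Kakimura (2019) proved matching bounds of order $d\varepsilon^{-2}\log n$. Their lower bound concerns samplers that must be accurate wherever the stream stops, so it does not apply when the end is known.

**Table 1.** Numbers of selections. Here $\kappa$ is a condition-number parameter. The earlier online bounds also cover prefixes of the stream.

| Problem | Reference | Order | Selections |
|---|---|---|---|
| Regression | Chen and Price | offline | $\Theta(d/\varepsilon)$ |
| Regression | Chen, Li and Sun | adversarial | $\tilde O(d\varepsilon^{-1}\log(n\kappa))$ |
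| Regression | This work | random | $\Theta(d/\varepsilon+d\log d)$ |
| Row sampling | Batson et al. | offline | $O(d/\varepsilon^2)$ |
| Row sampling | Cohen, Musco and Pachocki | adversarial | $O(d\varepsilon^{-2}\log\kappa)$ |
| Row sampling | Gohda and Kakimura | random | $O(d\varepsilon^{-2}\log n)$ |
| Row sampling | This work | random | $\Theta(d/\varepsilon^2+d\log d\log\log(1/\varepsilon))$ |

We use several existing techniques. Our procedure `Barrier` and its analysis are a variant of those of Cohen, Musco and Pachocki. Estimating leverage from a uniform sample, and reweighting rows to limit their leverage, are from Cohen, Lee, Musco, Musco, Peng and Sidford (2015). Our potential is a regularized, box-constrained form of the one associated with radial isotropic position (Barthe, 1998; Forster, 2002).

We also use the multiscale scheme that Hess, Moshkovitz and Sabato (2021) gave for no-substitution $k$-median. It skips a short prefix and then works in growing phases, extrapolating a truncated statistic of earlier data and selecting far points outright. A secretary-type term of the form $k\log(k/\delta)$ appears in the screening problem of Cohen, Hassidim, Kaplan, Mansour and Moran (2019).

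## 3 Setting and Notation

The rows $a_1,\dots,a_n\in\mathbb R^d$ and the labels $y_1,\dots,y_n\in\mathbb R$ are fixed in advance. The algorithm knows $n$ and sees the rows in a uniformly random order. For $S\subseteq[n]$, let $V_S=\sum_{i\in S}a_ia_i^\top$, and let $V=V_{[n]}$. We read $\log\log x$ as $\max\{1,\ln\ln x\}$.

A *learner* may query $y_i$ only when $a_i$ arrives. At the end it outputs $\hat x\in\mathbb R^d$. The loss is $L(x)=\sum_i(y_i-\langle a_i,x\rangle)^2$, and $\mathrm{OPT}=\min_xL(x)$.

A *row sampler* gives each row an irrevocable weight $w_i\ge0$ on arrival, and *keeps* the row if $w_i>0$. Let $\tilde V=\sum_iw_ia_ia_i^\top$. It is an *$(\varepsilon,\delta)$-sampler* if, on every input, $(1-\varepsilon)V\preceq\tilde V\preceq(1+\varepsilon)V$ with probability at least $1-\delta$.

For $B\succeq0$, define $h(B,a)=\lim_{\gamma\downarrow0}a^\top(B+\gamma I)^{-1}a$. This equals $a^\top B^+a$ if $a$ is in the range of $B$, and is infinite otherwise. It is nonincreasing in $B$, and $aa^\top\preceq h(B,a)B$ when it is finite. The Sherman–Morrison formula and a trace calculation give
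$$h(B+aa^\top,a)\ge\tfrac12\min\{1,h(B,a)\},\qquad \sum_{i\in S}h(V_S,a_i)\le d.\tag{1}$$
The leverage of row $i$ is $\tau_i=h(V,a_i)$. The vectors $b_i=(V^+)^{1/2}a_i$ satisfy $\|b_i\|^2=\tau_i$ and $\sum_ib_ib_i^\top\preceq I$.

Our algorithms draw $n$ independent uniform numbers in $[0,1]$ and attach the $q$-th smallest to the $q$-th arrival. The resulting times $t_1,\dots,t_n$ of the rows are independent and uniform. Let $S(t)=\{i:t_i\le t\}$. Given a cutoff $t_*$, the rows in $S(t_*)$ are *early* and the others are *late*. By Markov's inequality, with probability at least $1-dt_*/\rho$,
$$\sum_{i\in S(t_*)}\tau_i\le\rho,\quad\text{and hence}\quad V_{S(t_*)}\preceq\rho V.\tag{2}$$

## 4 The algorithms

We first state the guarantees. In the upper bounds, $\varepsilon,\delta\in(0,1/2]$ and the input is arbitrary.

**Theorem 4.1 (Regression).**

1. There is a learner that queries $O(d/\varepsilon+d\log(d/\delta))$ labels in expectation and satisfies $\mathbb E[(L(\hat x)-\mathrm{OPT})\mathbf 1_E]\le\varepsilon\,\mathrm{OPT}$ for an event $E$ of probability at least $1-\delta$.
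2. There is a learner that achieves $L(\hat x)\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $1-\delta$ and queries $O(Kd+d\log(d/\delta)\log\log K)$ labels in expectation, where $K=\Theta(\varepsilon^{-1}\log(1/\delta))$.

By Markov's inequality, part 1 gives a $(1+\varepsilon)$-approximation with any fixed success probability below one, using $O(d/\varepsilon+d\log d)$ labels.

**Theorem 4.2 (Row sampling).** There is an $(\varepsilon,\delta)$-sampler that keeps $O(d/\varepsilon^2+d\log(d/\delta)\log\log(1/\varepsilon))$ rows in expectation.

**Theorem 4.3 (Lower bounds).** There is a universal constant $c>0$ such that the following holds for $d\ge3$, $\varepsilon,\delta\le c$ and $n\ge(d/\delta)^5+2d/\varepsilon$. Each bound is on the expected number of selections for the worst input.

1. A learner that guarantees $L(\hat x)\le\Gamma\cdot\mathrm{OPT}$ with probability $1-\delta$, for any finite $\Gamma$, needs $\Omega(d\log(d/\delta))$ labels.
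2. A learner that guarantees $L(\hat x)\le(1+\varepsilon)\mathrm{OPT}$ with probability $1/2$ needs $\Omega(d/\varepsilon)$ labels.
3. If $\varepsilon\ge d^{-1/2}$, an $(\varepsilon,\delta)$-sampler needs $\Omega(d/\varepsilon^2+d\log(d/\delta)\log\log(1/\varepsilon))$ rows, even if it may choose the weights of its kept rows at the end.

The guarantee of Theorem 4.1(1) implies ratio $1+\varepsilon/\delta$ with probability $1-2\delta$, and ratio $1+4\varepsilon$ with probability $3/4-\delta$. It is therefore optimal in all three parameters. The terms $d/\varepsilon$ and $d/\varepsilon^2$ are known offline bounds, and we include short proofs for completeness.

### 4.1 Algorithm structure overview

Each algorithm passes over the early rows and feeds the late rows to `Barrier`. With each row $a_i$, this procedure receives a matrix $B_i$ and a floor $f_i\ge0$ on the selection probability. In the listing, rows are numbered in the order in which they are fed, and $0\preceq B_1\preceq B_2\preceq\cdots$.

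> **`Barrier`$(\eta)$**, for $\eta\in(0,1]$. Start with $C_0=\Delta_0=0$. On input $(a_i,B_i,f_i)$:
>
> 1. Set $X_i^\pm=\eta(B_i+C_{i-1})\pm\Delta_{i-1}$.
> 2. Set $p_i=\min\{1,\ f_i+\frac2\eta(h(X_i^+,a_i)+h(X_i^-,a_i))\}$.
> 3. With probability $p_i$ set $w_i=1/p_i$. Otherwise set $w_i=0$.
> 4. Set $C_i=C_{i-1}+a_ia_i^\top$ and $\Delta_i=\Delta_{i-1}+(w_i-1)a_ia_i^\top$.

Larger matrices $B_i$ lead to fewer selections and a larger error. We would like to use $B_i=V$, which is unknown. The next procedure supplies a substitute.

### 4.2 The internal procedure: `Forecast`

Fix $G\succeq0$, $\beta>1$, $\theta>0$, and a set $S$ of rows in the range of $G$. For $u\in[1,\beta]^S$, define
$$W(u)=G+\sum_{i\in S}u_ia_ia_i^\top,\qquad F_S(u)=\ln\frac{\det W(u)}{\det G}-\theta\sum_{i\in S}\ln u_i,$$
with determinants taken on the range of $G$. The *inflation weights* $u^S$ minimize $F_S$. The minimizer is unique by Lemma 5.3. By the Cauchy–Binet formula, $F_S$ is convex in the variables $\ln u_i$.

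> **`Forecast`$(K,\delta)$**, for $K\ge16$.
>
> 1. Set $J=\lceil\log_2(2dK/\delta)\rceil$ and $t_*=2^{-J}$. For $k\in[J]$, set
> $$\lambda_k=\lfloor\min\{k,\log_2(2J/k),\log_2K\}\rfloor,\quad\alpha_k=2^{1-k-\lambda_k},\quad\beta_k=2^{k/2},\quad\theta_k=\frac{k}{100J}.$$
> 2. Let $\mathcal K\subseteq[J]$ be the set obtained by starting at $1$ and repeating $k\mapsto k+\lambda_k$.
> 3. For $k\in\mathcal K$, define the *phase* $P_k=\{i:\alpha_k<t_i\le2^{1-k}\}$ and its *reference set* $Q_k=\{i:\alpha_k/2<t_i\le\alpha_k\}$. Let $G_k=V_{Q_k}$.
> 4. A row $i\in P_k$ is *near* if $h(G_k,a_i)\le1$, and *far* otherwise. Let $N_k(t)$ be the set of near rows of $P_k$ seen by time $t$.
> 5. At time $t$, output
> $$B(t)=V_{S(t)}+\sum_{k\in\mathcal K}\ \sum_{i\in N_k(t)}u_i^{N_k(t)}a_ia_i^\top,$$
> where the weights of phase $k$ use the parameters $(G_k,\beta_k,\theta_k)$.

The phases are disjoint, contain all late rows, and occur in decreasing order of $k$. The matrix $B(t)$ depends only on rows seen by time $t$. We call $g_i=h(B(t_i),a_i)$ the *score* of row $i$.

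**Challenges and solutions.** A typical row seen at time $2^{-k}$ represents about $2^k$ rows of the stream, so it should be inflated. However, a direction may be carried by only $j$ rows, and they all arrive that early with probability $2^{-kj}$. To be safe in every direction, we must see about $J/k$ supporting rows before extrapolating. The weights enforce this, because a row is inflated only while its weighted leverage is at most $\theta_k$.

As a result, about $dJ/k$ rows can arrive before inflation takes effect. Paying this price whenever time doubles would put a factor $\log K$ in the bound. We show that it is paid once per phase, and a phase can span about $\log(J/k)$ doublings before its far rows become too numerous. This reduces the factor to $\log\log K$.

### 4.3 The sampling and regression algorithms

**Row sampler.** Set $\eta=\varepsilon/16$ and $K=4/\eta^2$. Run `Forecast`$(K,\delta)$, and feed $(a_i,B(t_i),0)$ to `Barrier`$(\eta)$ for each late row.

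**Basic learner.** Set $t_*=\varepsilon\delta/(10d)$. Feed each late row to `Barrier`$(1/5)$ with
$$B_i=V_{S(t_i)},\qquad f_i=16\,\varepsilon^{-1}\sqrt{t_i}\;h(V_{S(t_i)},a_i).$$
Query the kept rows, and output a minimizer of $\sum_iw_i(y_i-\langle a_i,x\rangle)^2$. No forecast is needed here. The residuals are fixed before the order is drawn, so little of their mass is expected to arrive early, and the factor $\sqrt{t_i}$ exploits this.

**High-probability learner.** Set $m=\lceil8\ln(2/\delta)\rceil$ and $K=10^4m/\varepsilon$, and run `Forecast`$(K,\delta/2)$. For each late row, feed $(a_i,B(t_i),5000g_i/\varepsilon)$ to $m$ independent copies of `Barrier`$(1/32)$, and query the row if any copy keeps it. Each copy yields a weighted least-squares solution. For each solution, find the smallest ball around it, in the seminorm $\|x\|_V=\sqrt{x^\top Vx}$, that contains more than half of the solutions. Output the solution with the smallest ball. This is the standard selection rule of Nemirovsky and Yudin (1983).

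## 5 Analysis

The upper bounds follow from one guarantee for each procedure.

**Theorem 5.1.** The output $B(t)$ of `Forecast`$(K,\delta)$ is nondecreasing in $t$. Moreover:

1. With probability at least $1-\delta$, we have $B(1)\preceq14V$, and (2) holds with $\rho=1/K$.
2. $\displaystyle\mathbb E\sum_{i\text{ late}}\min\{1,Kg_i\}=O\big(Kd+d\log(d/\delta)\log\log K\big)$.

**Lemma 5.2.** For any fixed input sequence, `Barrier`$(\eta)$ always satisfies $\pm\Delta_i\preceq\eta(B_i+C_i)$. In addition,
$$\mathbb E\,p_i\le\min\{1,\ f_i+4\eta^{-2}h(B_i,a_i)\}.$$

Appendix A proves the lemma, and Appendix B derives Theorems 4.1 and 4.2. The lower bounds are proved in Appendix C. The rest of this section proves Theorem 5.1.

### 5.1 Inflation weights

Fix $G,\beta,\theta$, and let $\ell_i(u)=u_ih(W(u),a_i)$. Call $u\in[1,\beta]^S$ *saturated* if every $i\in S$ has $u_i=\beta$ or $\ell_i(u)\ge\theta$.

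**Lemma 5.3.** The minimizer $u^S$ is unique, and it is the coordinatewise smallest saturated vector. If $S\subseteq S'$, then $u_i^S\le u_i^{S'}$ for all $i\in S$.

*Proof.* The derivative of $F_S$ with respect to $\ln u_i$ is $\ell_i(u)-\theta$. Hence any minimizer $u$ is saturated, and $\ell_i(u)\le\theta$ whenever $u_i>1$.

Let $\bar u$ be saturated. Suppose that $r=\max_ju_j/\bar u_j>1$, attained at $i$. Then $u_i>1$ and $\bar u_i<\beta$, so $\ell_i(u)\le\theta\le\ell_i(\bar u)$. In particular, $a_i\ne0$. On the range of $G$,
$$W(u)\preceq rW(\bar u)-(r-1)G\prec rW(\bar u).$$
Therefore $\ell_i(u)=r\bar u_ih(W(u),a_i)>\ell_i(\bar u)$, a contradiction. Thus $u\le\bar u$, which also proves uniqueness.

Deleting rows can only increase the remaining values $\ell_i$. So the restriction of $u^{S'}$ to $S$ is saturated, which proves the last claim. ∎

Now let rows $a_1,\dots,a_q$ in the range of $G$ arrive in any order. Let $v_i=u_i^{[i]}$ be the weight of row $i$ on arrival, and let $W_i=W(u^{[i]})$, with $W_0=G$. Define
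$$\Phi(r)=\ln\frac{\det(G+rV_{[q]})}{\det G}.$$

**Lemma 5.4.** We have
$$\sum_ih(W_i,a_i)\le\Phi(1),\qquad\sum_iv_ih(W_i,a_i)\le\Phi(\beta),\qquad\theta\sum_i\ln\frac{\beta}{v_i}\le\Phi(\beta).$$

*Proof.* By Lemma 5.3, $W_{i-1}\preceq W_i-v_ia_ia_i^\top$. Hence
$$\det W_{i-1}\le(1-v_ih(W_i,a_i))\det W_i.$$
Taking logarithms and summing proves the second inequality, since $W_q\preceq G+\beta V_{[q]}$. The same argument, applied to the matrices $G+V_{[i]}\preceq W_i$, proves the first.

For the third, let $\Psi_i=\min F_{[i]}$ and $\Psi_0=0$. Deleting row $i$ from the minimizer of $F_{[i]}$ does not increase the determinant, so $\Psi_i\ge\Psi_{i-1}-\theta\ln v_i$. Evaluating $F_{[q]}$ at the constant vector $\beta$ gives
$$-\theta\sum_i\ln v_i\le\Psi_q\le\Phi(\beta)-\theta q\ln\beta.$$
Rearranging completes the proof. ∎

### 5.2 Proof of Theorem 5.1

Monotonicity follows from Lemma 5.3.

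**Part 1.** Since $dt_*K\le\delta/2$, the event (2) with $\rho=1/K$ fails with probability at most $\delta/2$.

To bound $B(1)$, we compare the inflation weights with weights defined from the true leverages. Let $z_i=\min\{\beta_k,13\theta_k/\tau_i\}$ if $i\in P_k$, and let $z_i=0$ if $i$ is in no phase. Each $z_i$ depends only on $t_i$, so the matrices $Y_i=z_ib_ib_i^\top$ are independent.

If $i\in P_k$, then $e^{Jz_i\tau_i}\le e^{0.13k}\le2^{k/4}$. Therefore
$$\mathbb E\big[z_ie^{Jz_i\tau_i}\big]\le\sum_{k\ge1}2^{1-k}\,2^{k/2}\,2^{k/4}<11.$$
Since $e^{JY_i}\preceq I+Jz_ie^{Jz_i\tau_i}b_ib_i^\top$, we get $\log\mathbb Ee^{JY_i}\preceq11Jb_ib_i^\top$.

For independent symmetric matrices and any $J>0$, the matrix Laplace transform bound (Tropp, 2012, Theorem 3.6) states that
$$\Pr\Big[\lambda_{\max}\Big(\sum_iY_i\Big)\ge x\Big]\le e^{-Jx}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{JY_i}\Big).$$
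For $x=12$, the right side is at most $de^{-J}\le\delta/2$. Outside this event, $\sum_iz_ia_ia_i^\top\preceq12V$.

Assume that this inequality holds, and fix a phase $k$. Give its near rows the weights $\bar u_i=\max\{1,z_i\}$. The sets $Q_k$ and $P_k$ are disjoint, so $W(\bar u)\preceq13V$. Hence $\ell_i(\bar u)\ge\bar u_i\tau_i/13$, which is at least $\theta_k$ unless $\bar u_i=\beta_k$. So $\bar u$ is saturated, and by Lemma 5.3 every inflation weight is at most $1+z_i$. Summing over the phases gives $B(1)\preceq V+V+12V$.

**Part 2: one phase.** Fix $k\in\mathcal K$, and let $T=\sum_{i\in P_k}\min\{1,h(G_k,a_i)\}$. The variable $H_i=\min\{1,h(V_{Q_k\setminus\{i\}},a_i)\}$ is independent of $t_i$. By (1),
$$d\ge\mathbb E\sum_{i\in Q_k}h(G_k,a_i)\ge\frac{\alpha_k}{4}\sum_i\mathbb EH_i.$$
It follows that
$$\mathbb ET\le2^{\lambda_k}\alpha_k\sum_i\mathbb EH_i\le4\cdot2^{\lambda_k}d.$$
There are at most $T$ far rows, so their expected contribution is at most $4d\min\{2J/k,K\}$.

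Apply Lemma 5.4 to the near rows, noting that $g_i\le h(W_i,a_i)$. By concavity of the logarithm, $\Phi(r)\le d\ln(1+rT/d)$. Jensen's inequality and $1\le\lambda_k\le k$ then give
$$\mathbb E\Phi(1)\le3d\lambda_k,\qquad\mathbb E\Phi(\beta_k)\le3dk.$$

We bound the contribution of the near rows in two ways. By the first inequality of Lemma 5.4, its expectation is at most $3Kd\lambda_k$. Alternatively, split the rows according to $v_i$:

- By the third inequality, the expected number of rows with $v_i<\sqrt{\beta_k}$ is at most $2\,\mathbb E\Phi(\beta_k)/(\theta_k\ln\beta_k)=O(dJ/k)$.
- By the second inequality, the other rows contribute at most $K\,\mathbb E\Phi(\beta_k)/\sqrt{\beta_k}\le3Kdk2^{-k/4}$ in expectation.

Thus the expected contribution of the whole phase is
$$O\big(d\min\{J/k,\ K\lambda_k\}+Kdk2^{-k/4}\big).\tag{3}$$

**Part 2: summing the phases.** The second terms of (3) sum to $O(Kd)$. For the first terms, the intervals $[k,k+\lambda_k)$ with $k\in\mathcal K$ are disjoint, and $\lambda_k\le k$. So the indices $k\le J/K$ satisfy $\sum K\lambda_k\le2J$.

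The other indices are covered by the ranges $(J2^{-r},J2^{1-r}]$ with $1\le r\le\lceil\log_2K\rceil$ and $2^r\le2J$. In range $r$, we have $J/k\le2^r$ and $\lambda_k\ge\min\{k,r/2\}$. A step of length $k$ leaves the range, so the range contains at most $1+2J2^{-r}/r$ indices of $\mathcal K$. Their total is therefore at most
$$\sum_r\Big(2^r+\frac{2J}{r}\Big)=O(J\log\log K).$$
Finally, $J=O(\log(d/\delta)+\log K)$ and $\log K\log\log K=O(K)$. This proves the theorem. ∎

## 6 Discussion

Under a random order with a known end, the cost of irrevocable selection is an additive term that does not depend on the length or the conditioning of the stream. The term differs between the two problems. A spectral approximation must be accurate in every direction at once, which forces the factor $\log\log(1/\varepsilon)$. Regression needs only constant accuracy in every direction, together with a small variance for one residual vector.

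Three questions remain. The exact label complexity of the high-probability guarantee in Theorem 4.1(2) is open. We do not know whether the optimal number of rows can be reached with $\mathrm{poly}(d/\varepsilon)$ memory. It would also be useful to have a forecast for $\ell_p$ Lewis weights.

## A Proof of Lemma 5.2

Zero rows change none of the matrices, so we ignore them. Consider one step and one sign. Write $X=X_i^\pm$, drop the index $i$, and let $\zeta=\eta\pm(w-1)$. Condition on the past and assume that $X\succeq0$. We claim that, for every fixed $Y\succ0$,
$$X+\zeta aa^\top\succeq0,\qquad\mathbb E\,(X+Y+\zeta aa^\top)^{-1}\preceq(X+Y)^{-1}.\tag{4}$$

If $p=1$, then $\zeta=\eta$ and the claim is clear. Otherwise $h(X,a)\le\eta p/2$ and $\zeta\ge-1/p$. Hence $\zeta aa^\top\succeq-X/2$, which gives the first part.

Let $H=a^\top(X+Y)^{-1}a\le h(X,a)$, so that $1+\zeta H\ge1/2$. By the Sherman–Morrison formula, the inverse decreases by $\zeta/(1+\zeta H)$ times a fixed positive semidefinite matrix. We have $\mathbb E\zeta=\eta$ and $\mathbb E\zeta^2=\eta^2+1/p-1\le1/p$. Thus
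$$\mathbb E\frac{\zeta}{1+\zeta H}\ge\mathbb E\zeta-2H\,\mathbb E\zeta^2\ge\eta-\frac{2H}{p}\ge0,$$
which proves (4).

We have $X_1^\pm\succeq0$ and
$$X_i^\pm+\zeta a_ia_i^\top=\eta(B_i+C_i)\pm\Delta_i\preceq X_{i+1}^\pm.$$
Induction now gives $\pm\Delta_i\preceq\eta(B_i+C_i)$.

Next, fix $i$ and $\gamma>0$, and let $M_j=\gamma I+\eta(B_i+C_j)\pm\Delta_j$ for $0\le j<i$. Apply (4) at each step $j<i$ with $Y=\gamma I+\eta(B_i-B_j)$. This gives $\mathbb EM_j^{-1}\preceq\mathbb EM_{j-1}^{-1}$, and so
$$\mathbb E\,(\gamma I+X_i^\pm)^{-1}\preceq(\gamma I+\eta B_i)^{-1}.$$
Letting $\gamma\downarrow0$, monotone convergence yields $\mathbb Eh(X_i^\pm,a_i)\le h(B_i,a_i)/\eta$. The bound on $\mathbb Ep_i$ follows. ∎

## B Proofs of Theorems 4.1 and 4.2

Given the arrival times, the input to `Barrier` is fixed. So Lemma 5.2 applies conditionally on the times.

*Proof of Theorem 4.2.* On the event of Theorem 5.1(1),
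$$\pm(\tilde V-V)\preceq\eta(14V+V)+V/K\preceq\varepsilon V.$$
Given the times, a late row is kept with probability at most $\min\{1,Kg_i\}$. The size bound follows from Theorem 5.1(2). ∎

*Proof of Theorem 4.1.* Let $x^*$ minimize $L$, and let $r_i=y_i-\langle a_i,x^*\rangle$. Then $\sum_ir_ib_i=0$ and $L(x)-\mathrm{OPT}=\|x-x^*\|_V^2$.

Consider one run of `Barrier` and its weighted solution $\hat x$. Fix arrival times for which (2) holds and $\tilde V\succeq V/2$ holds for every outcome of the coins. The normal equations $\tilde V(\hat x-x^*)=\sum_iw_ir_ia_i$ imply
$$\|\hat x-x^*\|_V^2\le4\Big\|\sum_iw_ir_ib_i\Big\|^2=4\Big\|\sum_{i\text{ late}}(w_i-1)r_ib_i-\sum_{i\text{ early}}r_ib_i\Big\|^2.$$
The early sum is fixed, and by Cauchy–Schwarz its squared norm is at most $\rho\,\mathrm{OPT}$. The late sum is a sum of martingale differences, and $1/p_i-1\le1/f_i$. Omitting zero rows, we obtain
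$$\mathbb E[L(\hat x)-\mathrm{OPT}\mid t_1,\dots,t_n]\le4\rho\,\mathrm{OPT}+4\sum_{i\text{ late}}\frac{r_i^2\tau_i}{f_i}.\tag{5}$$

**Part 1.** Let $E$ be the event (2) with $\rho=\varepsilon/10$, which has probability at least $1-\delta$. On $E$, Lemma 5.2 gives $\tilde V\succeq(1-2/5-\rho)V\succeq V/2$. We also have $\tau_i/f_i\le\varepsilon/(16\sqrt{t_i})$ and $\mathbb Et_i^{-1/2}=2$. By (5),
$$\mathbb E[(L(\hat x)-\mathrm{OPT})\mathbf 1_E]\le(0.4+0.5)\,\varepsilon\,\mathrm{OPT}.$$

To count labels, fix $t$. Independence of the times and (1) give
$$t\sum_i\mathbb Eh(V_{S(t)\cup\{i\}},a_i)=\mathbb E\sum_{i\in S(t)}h(V_{S(t)},a_i)\le d.$$
By Lemma 5.2, the expected number of labels is therefore at most
$$\int_{t_*}^1\frac dt\Big(\frac{16\sqrt t}{\varepsilon}+100\Big)\,\mathrm dt\le\frac{32d}{\varepsilon}+100\,d\ln\frac{10d}{\varepsilon\delta}=O\Big(\frac d\varepsilon+d\log\frac d\delta\Big).$$

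**Part 2.** Given the times, a late row is queried with probability at most
$$\min\{1,\ m(5000/\varepsilon+4096)g_i\}\le\min\{1,Kg_i\}.$$
Theorem 5.1(2) gives the label bound.

Now fix times in the event of Theorem 5.1(1), which has probability at least $1-\delta/2$. Each copy satisfies $\tilde V\succeq(1-15/32-1/K)V\succeq V/2$, and $g_i\ge\tau_i/14$. By (5), its expected excess loss is at most
$$4(1/K+14\varepsilon/5000)\,\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}/36.$$
So each solution lies within $R=\sqrt{\varepsilon\,\mathrm{OPT}}/3$ of $x^*$ with probability at least $3/4$, independently. By Hoeffding's inequality, more than half of them do, except with probability $e^{-m/8}\le\delta/2$. In that case the selected ball has radius at most $2R$ and contains one of these solutions. Its center is thus within $3R$ of $x^*$. ∎

## C Proof of Theorem 4.3

We first prove a lower bound for a selection game on random multigraphs, and then encode the edges as rows. Let $s=\ln(d/\delta)$. Since $\delta\le c$, we may assume that $\delta\le10^{-4}$ and that $s$ exceeds any fixed constant.

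### C.1 A selection game

Fix an integer $D$ with $2\le D\le\min\{\sqrt s,d-1\}$. Take $m=\lfloor(d-1)/D\rfloor\ge d/(4D)$ disjoint *blocks* of $D$ vertices. A *pair* consists of two vertices in one block. Two pairs *meet* if they share a vertex, so each pair meets at most $2D$ pairs, including itself.

**Levels.** For each $j\in\{1,2,4,\dots\}$ with $j\le D/2$, and each integer $q$ with $1\le q\le s/(80j\ln(40j))$, create a level with degree $j$ and deadline $e^{-s/(40j)}(40j)^q$. Number the levels $l=1,2,\dots$ by increasing deadline, and write $j_l$ and $T_l$ for their parameters. There are at most $s$ levels. The deadlines of degree $j$ lie in $(e^{-s/(40j)},e^{-s/(80j)}]$, so
$$T_{l-1}\le\frac{T_l}{40j_l},\qquad T_l^{20j_l}\ge e^{-s/2},\qquad\sum_lj_l\ge\sum_j\frac{s}{160\ln(40j)}=\Omega(s\log\log D).\tag{6}$$

**Arrivals.** Each block independently receives a hidden type. With probability $1/2$ it is *normal*. Otherwise its type is a uniformly random $(l,e)$, where $l$ is a level and $e$ is a pair in the block.

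Given the types, the edges of each level on each pair arrive as independent Poisson processes on $[0,1]$. In a normal block, level $l$ has rate $j_l/(DT_l)$ on every pair. A block of type $(l,e)$ differs only on the pairs that meet $e$. On these pairs, level $l$ has rate $j_l/D$ and all higher levels have rate zero.

An edge of level $l$ on pair $e$ is *exposed at time $t$* if, among the arrivals up to time $t$:

- it is the only edge of level $l$ on $e$;
- the pairs meeting $e$ carry at most $20j_l$ edges of level $l$;
- these pairs carry no edge of a higher level.

A *rule* keeps or rejects each edge on arrival, using the past and independent randomness. It *fails* if it rejects an edge that is exposed at time $1$.

**Lemma C.1.** A rule that fails with probability at most $10\delta$ keeps $\Omega(ds\log\log D)$ edges in expectation.

*Proof.* Fix a level $l$, and write $j=j_l$. A *candidate* is an edge of level $l$ that is exposed at time $T_l$. A block has at most $10Dj$ candidates, because each vertex is incident to at most $20j$ of them.

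Consider a pair $e$ in a normal block, up to time $T_l$. It carries exactly one edge of level $l$ with probability $(j/D)e^{-j/D}\ge0.6j/D$. Two other counts are independent of this event:

- The number of level-$l$ edges on the other pairs meeting $e$ has mean at most $2j$. It is therefore below $20j$ with probability at least $0.9$.
- By (6), the number of higher-level edges on the pairs meeting $e$ has mean at most $2\sum_{l'>l}j_{l'}T_l/T_{l'}\le2/39$.

Hence $e$ carries a candidate with probability at least $j/(2D)$. A block has at least $D^2/4$ pairs, so the expected number of candidates in normal blocks is at least $mDj/16$.

Let $\mathcal F$ be generated by the arrivals up to time $T_l$ and the randomness of the rule. Given $\mathcal F$, the types and futures of different blocks are independent. Let $\pi_b$ be the conditional probability that block $b$ is normal, and let $I_b$ indicate that it has a rejected candidate.

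Suppose that $I_b=1$, and fix one rejected candidate, on a pair $e$. Type $(l,e)$ only lowers rates. Among the observed edges, at most $20j$ have a changed rate, and each of these rates is multiplied by $T_l$. So the likelihood ratio of type $(l,e)$ to the normal type is at least $T_l^{20j}\ge e^{-s/2}$. The ratio of their prior probabilities is at least $s^{-2}$.

Under type $(l,e)$, with probability at least $e^{-2j}\ge e^{-\sqrt s}$, no further edge of level $l$ or higher arrives on the pairs meeting $e$. Thus, given $\mathcal F$, the rejected candidate is exposed at time $1$ with probability at least $\omega\pi_b$, where $\omega=s^{-2}e^{-s/2-\sqrt s}$.

Let $Z=\sum_b\pi_bI_b\in[0,m]$. Conditional independence and concavity give
$$10\delta\ge\mathbb E\big[1-e^{-\omega Z}\big]\ge\frac{\mathbb EZ}{m}\big(1-e^{-\omega m}\big).$$
Since $d=\delta e^s$, we have $\omega m\ge\delta e^{s/2-\sqrt s}/(4s^{5/2})\ge10^4\delta$. Hence $1-e^{-\omega m}\ge5000\delta$, and $\mathbb EZ\le m/500$.

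The quantity $\mathbb EZ$ is the expected number of normal blocks with a rejected candidate. So, in expectation, at most $mDj/50$ candidates in normal blocks are rejected, and at least $mDj/25$ edges of level $l$ are kept. Summing over $l$ and using (6) proves the lemma. ∎

**From the game to a stream.** Divide $[0,1]$ into $n$ equal slots. Each slot produces a row that encodes its first edge, or a zero row if it has none. Given the types, the rows are i.i.d. So, given their multiset, their order is uniformly random, and the guarantee of the algorithm applies.

The algorithm defines a rule, which keeps an edge if the edge is first in its slot and its row is selected. The total arrival rate is at most $ds^{3/2}e^{s/40}\le e^{2s}$. Since $n\ge e^{5s}$, the probability of a *collision*, meaning two edges in one slot, is at most $\delta$. A lower bound on the expected number of selections for this random input implies the same bound for some fixed input.

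### C.2 Regression

**Part 1.** Take $D=2$, so that each block has one pair. Encode an edge of level $l$ in block $b$ as the row $M^l\mathbf e_b$, where $M\ge1$ is chosen below. Draw $x\sim N(0,I_d)$, and give the row $a$ in slot $q$ the label $\langle a,x\rangle+\xi_q$, with independent standard Gaussian noise. Given the types and $x$, the labeled rows are i.i.d. We regard $x$ and $\xi$ as part of the randomness of the rule.

Suppose that there is no collision, and that the rule rejects an edge of level $l$ in block $b$ that is exposed at time $1$. Every other edge of the block has a lower level. Condition on the edges, the coins of the learner and the queried labels. Queries depend only on observed data, so $x_b$ is conditionally Gaussian with variance at least $1/(1+nM^{2l-2})$. The label of the rejected row is therefore Gaussian with variance at least $M^2/(2n)$, while $\hat x$ is fixed.

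For large enough $M$, the squared error on this row exceeds $\Gamma n/\delta$, except with probability $\delta$. Also, $\mathrm{OPT}\le\|\xi\|^2\le n/\delta$, except with probability $\delta$. Adding the probabilities of a collision and of the learner's own failure, the rule fails with probability at most $4\delta$. Lemma C.1 gives the bound $\Omega(ds)$.

**Part 2.** Use $N=\lfloor n/d\rfloor\ge1/\varepsilon$ copies of each basis vector, and pad with zero rows that have zero labels. Draw $x\sim N(0,\sigma^2I_d)$ with $\sigma^2=2\cdot10^7\varepsilon$. Label each copy of $\mathbf e_b$ with $x_b$ plus independent standard Gaussian noise.

Suppose that the expected number of queries is at most $d/(100\sigma^2)$. With probability at least $0.99$, at least $d/2$ coordinates receive at most $2/\sigma^2$ queries each. Each such coordinate has posterior variance at least $\sigma^2/3$, so $|\hat x_b-x_b|\le\sigma/100$ has conditional probability at most $0.015$. By Markov's inequality, with conditional probability at least $0.97$, half of these coordinates have a larger error. In that case $\|\hat x-x\|\ge\sigma\sqrt d/200$.

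The least-squares solution $x^*$ satisfies $\mathbb E\|x^*-x\|^2=d/N$. So each of the events $\|x^*-x\|\le\sigma\sqrt d/400$ and $\mathrm{OPT}\le100Nd$ has probability at least $0.99$. Thus, with probability at least $0.94$,
$$L(\hat x)-\mathrm{OPT}=N\|\hat x-x^*\|^2\ge125\,\varepsilon Nd>\varepsilon\,\mathrm{OPT}.$$
This contradicts the guarantee of the learner.

### C.3 Row sampling

Take $D=\lfloor\min\{\sqrt s,1/(23\varepsilon)\}\rfloor$, which is admissible because $d^{-1/2}\le\varepsilon\le c$. Use one coordinate for each vertex, and one extra coordinate with index $0$. Encode an edge of level $l$ on $\{u,v\}$ as
$$\mathbf e_0+M^l(\mathbf e_u+\mathbf e_v),\qquad M^2=4n.$$

Suppose that there is no collision and that the sampler succeeds. The entry $(0,0)$ shows that the total weight of the nonzero rows is at most $2n$. If the sampler rejected an edge of level $l$ on $\{u,v\}$ that is exposed at time $1$, then
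$$V_{uv}\ge M^{2l},\qquad\tilde V_{uv}\le2nM^{2l-2}=\tfrac12M^{2l},\qquad V_{uu},V_{vv}\le11DM^{2l}.$$
But $\pm(\tilde V-V)\preceq\varepsilon V$ implies
$$|\tilde V_{uv}-V_{uv}|\le\varepsilon\sqrt{V_{uu}V_{vv}}\le\tfrac{11}{23}M^{2l},$$
a contradiction. So the rule fails with probability at most $2\delta$, regardless of when the weights are chosen. Lemma C.1 gives the bound $\Omega(ds\log\log D)$.

For the term $d/\varepsilon^2$, take the rows $\mathbf e_u-\mathbf e_v$ for all $1\le u<v\le d$, padded with zeros. Then $V=dI-\mathbf 1\mathbf 1^\top$. A successful output has $\|\tilde V-V\|_F^2\le(d-1)\varepsilon^2d^2$. Comparing traces shows that the total weight of its nonzero rows is $U\ge d(d-1)/4$.

Suppose that it keeps $q$ nonzero rows. If $q\ge U/2$, then $q=\Omega(d^2)=\Omega(d/\varepsilon^2)$. Otherwise, the off-diagonal entries and Cauchy–Schwarz give
$$\|\tilde V-V\|_F^2\ge\frac{2(U-q)^2}{q}\ge\frac{U^2}{2q},$$
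so $q\ge(d-1)/(32\varepsilon^2)$.

It remains to combine the two bounds. If $1/\varepsilon\le s$, then $D=\Omega(\varepsilon^{-1/2})$, so $\log\log D=\Omega(\log\log(1/\varepsilon))$. If $1/\varepsilon>s$, then $d/\varepsilon^2\ge ds\log\log(1/\varepsilon)$. In both cases the larger bound is $\Omega(d/\varepsilon^2+ds\log\log(1/\varepsilon))$, which proves part 3. ∎
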